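# Sensitivity determines the optimal depth of a small decision tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a Boolean function with sensitivity $k$ and a decision tree of size $s$ has a decision tree of depth $O(k\log_{k+1}^2 s)$. Depth $k$ is always necessary. We also prove a companion bound for degree. As a consequence, when the size is polynomial in the optimal depth, the following all agree up to constant factors: sensitivity, block sensitivity, certificate complexity, degree over any field, and randomized and deterministic query complexity.

The question comes from the hardness distillation method of Koch, Strassle, and Tan, which forces a long path in a decision tree by exhibiting one hard input. Our result is an approximate converse. If a small tree cannot be made shallow, then one input and its neighbors are responsible, and such an input can be found in polynomial time.

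Our main tool is a reweighting algorithm that evaluates a tree while skipping its long paths. For block sensitivity, randomized query complexity, degree, and the depth of monotone functions, we obtain the optimal dependence on $s$.

## 1 Introduction

A decision tree has two costs. Its size governs how hard it is to store and inspect, and its depth is the number of features that must be measured in the worst case. A small tree can be very deep: the OR of $n$ bits has size $n+1$ and requires depth $n$. Given a small, deep tree, one would like to know whether the depth is forced by the function, and if so, why.

To prove that properly learning decision trees with queries is NP-hard, Koch, Strassle, and Tan [KST23] introduced *hardness distillation*. The aim is to find a small set of inputs, a *coreset*, on which a function is already hard. Their first step forces a long path by exhibiting one input with large certificate complexity. Their hard instances are both small and deep, with size $O(n^2)$ and optimal depth at least $n$.

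We ask whether this first step is complete. *If a function has a small decision tree, and every tree for it has a long path, must a single input be responsible?*

Without the size assumption the answer is no. The AND of $k$ disjoint ORs of $k$ bits requires depth $k^2$, yet every input has a certificate of size $k$.

**This work.** For small trees the answer is yes, and the simplest possible coreset suffices. The *sensitivity* $\mathrm{Sens}(f,x)$ is the number of neighbors of $x$ on which $f$ differs from $f(x)$. Any tree that is correct on $x$ and these neighbors has depth at least $\mathrm{Sens}(f,x)$. Write $\mathrm{Sens}(f)=\max_x\mathrm{Sens}(f,x)$, and write $\mathrm{Depth}(f)$ for the least depth of a tree, of any size, computing $f$.

> **Theorem 1.** Let $f$ be a nonconstant Boolean function computed by a decision tree of size $s$. Let $k=\mathrm{Sens}(f)$ and $\tau=\log_{k+1}s$. Then
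> $$k\le \mathrm{Depth}(f)\le O(k\tau^2).$$

Because the logarithm has base $k+1$, the loss is only a constant when the size is polynomial in the depth. Together with Theorem 3 below, this gives the following.

**Corollary 1.1.** Fix $c\ge1$. If $f$ has a tree of size at most $\mathrm{Depth}(f)^c$, and $\mathrm{Depth}(f)$ is sufficiently large in terms of $c$, then for every field $\mathbb F$,
$$\mathrm{Sens}(f)=\Omega(\mathrm{Depth}(f)/c^2)\qquad\text{and}\qquad \deg_{\mathbb F}(f)=\Omega(\mathrm{Depth}(f)/c).$$

Block sensitivity, certificate complexity, and randomized query complexity lie between $\mathrm{Sens}(f)/3$ and $\mathrm{Depth}(f)$, so they collapse as well.

### 1.1 Background and context

**Sensitivity versus depth.** Huang [Hua19] proved that the real degree is at most $k^2$. With earlier work [NS94, Mid04], this gives $\mathrm{Depth}(f)=O(k^6)$. No linear bound holds in general, since depth can be $k^{3-o(1)}$ [BHT17]. Block sensitivity can be quadratic in $k$ [Rub95], and a recent preprint makes it superquadratic [Ope26]. By Theorem 1, any function with depth at least $k^{1+\varepsilon}$ requires trees of size $2^{\Omega(k^{\varepsilon/2})}$.

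**Depth bounds for small trees.** A size-$s$ tree has a leaf at depth at most $\log s$. An argument of Nisan and Smolensky (see [BdW02]) then gives $\mathrm{Depth}(f)\le\deg(f)\log s$. Dahiya and Mahajan [DM22] use short paths in the same way to bound depth by decision tree rank times the logarithm of Fourier sparsity. These are the closest earlier bounds that we know. Neither involves sensitivity.

### 1.2 Other related work

**Minimizing and evaluating decision trees.** The minimum *size* of a tree equivalent to a given one is NP-hard to approximate within any constant [Sie08, KST24]. Computing the minimum depth from a circuit is PSPACE-hard [LM25]. Greedy algorithms evaluate a given tree with expected cost within a logarithmic factor of optimal [DHK14].

**Sources of our techniques.** The pointwise noise stability of low-sensitivity functions is due to Gopalan, Nisan, Servedio, Talwar, and Wigderson [GNSTW16]. Bounding the entropy of a random leaf by $\log s$ is standard, and is studied systematically in [ABB26]. Our reweighting follows Littlestone [Lit88] and Clarkson [Cla95]. Section 5 combines the spectral form of Huang's theorem [ABKRT21] with two known ideas: treating in-degrees and out-degrees separately [Mat19], and marking one edge below each node of a tree [LL16].

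### 1.3 Technical remarks about Theorem 1

We keep the notation of Theorem 1.

**Optimal bounds.** A factor of $\tau$ is necessary in Theorem 1. We do not know whether the second factor is. We remove it in the following cases, where $\mathrm{bs}$ is block sensitivity and $\mathrm R$ is randomized query complexity with error $1/3$.

**Theorem 2.** The following bounds hold, and each is optimal up to a constant factor.

- (a) $\mathrm{bs}(f)$ and $\mathrm R(f)$ are $O(k\tau)$.
- (b) If $k\ge\log^2s$, then $\deg_{\mathbb R}(f)=O(k\tau)$.
- (c) If $k\ge\log^2s$ and $f$ is monotone, then $\mathrm{Depth}(f)=O(k\tau)$.

**Implications for estimating depth.** We also sharpen the bound $\mathrm{Depth}(f)\le\deg(f)\log s$.

**Theorem 3.** Let $\mathbb F$ be a field and $d=\deg_{\mathbb F}(f)$. If $d\ge\log^2s$, then $\mathrm{Depth}(f)=O(d\log_{d+1}s)$. This is optimal over $\mathbb F_2$.

The real degree of a given tree can be computed in polynomial time (Fact 7.1). In the regime of Corollary 1.1, the optimal depth can therefore be estimated in polynomial time within a factor $O(c)$.

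**Efficient distillation.** Both a shallow evaluation strategy and a coreset can be found efficiently, the latter at the price of one more factor of $\tau$.

**Theorem 4.** There are deterministic polynomial-time algorithms that, given a size-$s$ tree for $f$, do the following.

- (a) Compute $f$ on an unknown input by querying $O(k\tau^2)$ of its bits.
- (b) Output an input $x$ whose sensitivity $q=\mathrm{Sens}(f,x)$ satisfies $\mathrm{Depth}(f)=O(q\log_{q+1}^3s)$.

**Hardness for constant error.** Like those of [KST23, KST24], our coreset tolerates constant error. Put mass $1/2$ on $x$ and mass $1/(2q)$ on each of its $q$ sensitive neighbors. A tree with error at most $1/4$ must be correct on $x$. It then errs on every sensitive neighbor whose coordinate it does not query on input $x$, so its depth is at least $q/2$.

## 2 Technical overview

### 2.1 Why the base of the logarithm needs a new argument

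The weaker bound $\mathrm{Depth}(f)\le4k\log^2s$ has a short proof from Huang's theorem, which we give as a warmup. It repeatedly queries a short path of the current tree. Each repetition lowers the degree by at least one, but may cost $\log s$ queries. Corollary 1.1 requires a constant amortized cost, which is less than the cost of reading even one such path.

### 2.2 Overview of our proof and techniques

**Shortcuts.** Call an edge *thin* if it keeps less than a $1/\ell$ fraction of the leaves, where $\ell\approx\sqrt k$. A *shortcut* is a path that takes a thin edge whenever one is available. It has only $O(\tau)$ thin edges, and we would like to pay only for those. However, the right shortcut depends on the values at its other nodes, and there may be $\ell\ln s$ of them.

**Guards.** We maintain weights on at most $s$ sets of variables, each a guess at which variables matter. If the thin edges of some shortcut meet a constant fraction of the weight, we query just those edges. Otherwise we pay to identify the right shortcut and double the weight of the sets that predicted it. If the family contains small sets that predict well, which we call being a *guard*, then we pay the higher price only $O(\log s)$ times.

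**Guards from sensitivity.** The paths of the original tree form a guard. To see this, flip each bit of an input with probability $1/(4k)$. The function value usually survives, so the resulting path is an approximate certificate for the original input. Each step of this path has entropy about $(\log k)/k$, and the whole path has entropy at most $\log s$. Its expected length is therefore $O(k\tau)$.

Thus the algorithm has $O(k\tau)$ cheap rounds of $O(\tau)$ queries each. This proof does not use Huang's theorem, and it can be made constructive.

## 3 Discussion and future work

Table 1 summarizes our bounds in terms of sensitivity.

| Measure | Standard bound in $k$ alone | This work | Attained by examples |
|---|---|---|---|
| Block sensitivity | $O(k^4)$ | $O(k\tau)$ | $\Omega(k\tau)$ |
| Randomized query complexity | $O(k^6)$ | $O(k\tau)$ | $\Omega(k\tau)$ |
| Real degree | $k^2$ | $O(k\tau)$ † | $\Omega(k\tau)$ |
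| Depth, monotone functions | $k^2$ | $O(k\tau)$ † | $\Omega(k\tau)$ |
| Depth | $O(k^6)$ | $O(k\tau^2)$ | $\Omega(k\tau)$ |

*Table 1. Here $\tau=\log_{k+1}s$. Entries marked † assume $k\ge\log^2s$.*

The last row has the only gap, and we expect the examples to be extremal.

**Conjecture 1.** If $k\ge\log^2s$, then $\mathrm{Depth}(f)=O(k\tau)$.

It would also be interesting to know which other representations force a linear relation between sensitivity and depth. Small CNFs and small read-once branching programs do not, since the AND of $k$ ORs of $k$ bits has both.

## 4 Preliminaries

**Notation.** Logarithms have base 2 unless indicated, and random variables are in boldface. We write $x^{\oplus i}$ for $x$ with bit $i$ flipped, and $\Delta(x,y)$ for the set of coordinates where $x$ and $y$ differ. Under the distribution $\mu_p$, each bit is independently 1 with probability $p$.

**Decision trees.** The size of a tree is its number of leaves, one more than the count used in [KST23]. Throughout, $T$ is a size-$s$ tree for a nonconstant function $f$, and $L=\lceil\log s\rceil$. We assume that no path repeats a variable. We discard variables that do not occur in $T$, so fewer than $s$ remain. The path of $x$ queries every sensitive coordinate of $x$, so $s\ge k+1$ and $\tau\ge1$.

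**Restrictions.** For a partial assignment $\rho$, we write $f_\rho$ for the restricted function. The tree $T_\rho$ is obtained by replacing each node that queries an assigned variable with the appropriate child. The function $f_\rho$ is constant exactly when all leaves of $T_\rho$ have the same label. A set $J$ of unassigned variables is a *fixing set* of $f_\rho$ if some assignment to $J$ makes $f_\rho$ constant.

**Complexity measures.** A *sensitive block* of $x$ is a set $\Delta(x,y)$ with $f(y)\ne f(x)$. The largest number of disjoint sensitive blocks of a single input is $\mathrm{bs}(f)$. Writing $\mathrm C$ for certificate complexity, we have [BdW02]
$$\mathrm{Sens}\le\mathrm{bs}\le\mathrm C\le\mathrm{Depth},\qquad \mathrm{bs}/3\le\mathrm R\le\mathrm{Depth},\qquad \deg_{\mathbb F}\le\mathrm{Depth}.$$

**Polynomials.** A *monomial* of $g$ is a set of variables with nonzero coefficient in the multilinear representation of $g$ over $\mathbb F$. It is *maximal* if no other monomial contains it. We write $\deg$ for $\deg_{\mathbb R}$.

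**Fact 4.1.** Let $g$ be nonconstant.

1. Every monomial of a restriction of $g$ is contained in a maximal monomial of $g$.
2. A maximal monomial $M$ keeps its coefficient when variables outside $M$ are assigned. In particular, $M$ meets every fixing set of $g$.

*Proof.* The coefficient of a set $S$ in a restriction is a linear combination of the original coefficients of supersets of $S$, in which $S$ itself has multiplier 1. Also, maximal monomials of a nonconstant function are nonempty. ∎

We use the following estimate three times.

**Fact 4.2.** If $m\ge\log^2s$ and $\ell=\lceil(m+1)^{1/8}\rceil$, then $\log_\ell s\le8\log_{m+1}s$ and $\ell^2L^2=O(m\log_{m+1}s)$.

*Proof.* The first claim is immediate. For the second, $\ell^2=O(m^{1/4})$ and $L^2\le4\log^2s\le4\sqrt m\,\log(m+1)\log_{m+1}s$. ∎

### 4.1 Huang's theorem

Let $A_f$ be the adjacency matrix of the graph joining $x$ and $x^{\oplus i}$ whenever $f(x)\ne f(x^{\oplus i})$. Let $\|\cdot\|$ denote the spectral norm.

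**Theorem 4.3** ([Hua19]; see [ABKRT21] for this form). Every Boolean function satisfies $\deg(f)\le\|A_f\|^2$.

We also use the standard fact that a nonnegative matrix with row sums at most $a$ and column sums at most $b$ has spectral norm at most $\sqrt{ab}$.

## 5 From sensitivity to degree

### 5.1 Intuition and warmup: logarithms to base 2

**Claim 5.1.** Mark one outgoing edge of every internal node of $T$, and suppose that every path has at most $r$ marked edges. Then
$$\deg(f)\le4kr\qquad\text{and}\qquad\mathrm{Depth}(f)\le4kr^2.$$

Marking the edge to the child with fewer leaves gives $r\le\log s$. Marking the edge to the child of smaller rank shows that $r$ can also be taken to be the rank of $T$.

*Proof.* The endpoints of an edge of the sensitivity graph part ways at a unique node of $T$. Set $U[x,y]=1$ if $\{x,y\}$ is such an edge and $y$ takes the marked edge at that node, and set $U[x,y]=0$ otherwise. Then $A_f=U+U^\top$.

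The rows of $U$ sum to at most $k$. Column $y$ has at most one nonzero entry for each marked edge on the path of $y$, so it sums to at most $r$. Hence $\|A_f\|\le2\sqrt{kr}$, and Theorem 4.3 gives the first bound.

For the second bound, follow marked edges from the root to a leaf. The at most $r$ variables on this path form a fixing set. By Fact 4.1, querying them lowers the degree whatever the answers are. The restricted tree inherits the marking, so we can repeat. The function becomes constant after at most $\deg(f)$ repetitions. ∎

### 5.2 Thin edges

**Definition 5.2** (Thin edges). Fix an integer $\ell\ge2$. The edge from a node to its child is *thin* if the child has less than a $1/\ell$ fraction of the node's leaves. A node is *lopsided* if it has a thin outgoing edge, which is then unique. All other internal nodes are *balanced*.

**Fact 5.3.** In a tree of size at most $s$, every path has at most $\log_\ell s$ thin edges and at most $\ell\ln s$ balanced nodes.

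*Proof.* A thin edge divides the number of leaves by more than $\ell$. Either edge out of a balanced node multiplies it by at most $1-1/\ell\le e^{-1/\ell}$. ∎

*Proof of Theorem 2(b).* Write $A_f=B+U+U^\top$. Here $B$ contains the sensitive pairs that part ways at balanced nodes. The matrix $U$ contains those that part ways at lopsided nodes, oriented toward the endpoint that takes the thin edge.

By Fact 5.3 and the counting in Claim 5.1, $\|B\|\le\ell\ln s$ and $\|U\|\le\sqrt{k\log_\ell s}$. Theorem 4.3 gives
$$\deg(f)\le2\ell^2\ln^2s+8k\log_\ell s.$$
Now apply Fact 4.2 with $m=k$. ∎

## 6 Guards and their consequences for depth

### 6.1 A general method for skipping long paths

**Definition 6.1** (Guard). A family $\mathcal G$ of at most $s$ sets of variables is a *$d$-guard* for $f$ if the following holds. For every chain of restrictions $\rho_1\subseteq\dots\subseteq\rho_r$ with $f_{\rho_r}$ nonconstant, there is a random member $\mathbf G$ of $\mathcal G$ such that

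- $\mathbb E|\mathbf G|\le d$, and
- $\Pr[\mathbf G\cap J\ne\varnothing]\ge1/4$ for every $i$ and every fixing set $J$ of $f_{\rho_i}$.

**Theorem 6.2** (Guards bound depth). If $f$ has a size-$s$ tree and a $d$-guard, then for every integer $\ell\ge2$,
$$\mathrm{Depth}(f)\le64\,d\log_\ell s+50\,\ell L^2.$$

A *shortcut* of $T_\rho$ is a root-to-leaf path $\pi$ that takes the thin edge at each of its lopsided nodes, with thinness measured in $T_\rho$. Let $J(\pi)$ be the set of variables at those nodes. By Fact 5.3, $|J(\pi)|\le\log_\ell s$.

To *probe* $T_\rho$, walk down from its root. At a balanced node, query the variable and follow the answer. At a lopsided node, take the thin edge without querying.

A probe makes at most $\ell\ln s$ queries and traces a shortcut $\pi$. If $\rho'$ is $\rho$ extended by the answers, then $J(\pi)$ is a fixing set of $f_{\rho'}$. Indeed, its variables are still unassigned, and setting them as on $\pi$ leads to a leaf.

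> **Evaluate$(T,\mathcal G,d,\ell)$**
>
> Let $\gamma=L/(2(d+L))$, and give each $G\in\mathcal G$ weight $w(G)=1$. Let $\rho$ record all answers so far, and let $W$ be the current total weight. Let $a$ and $b$ count the direct and probing rounds so far.
>
> While $f_\rho$ is nonconstant, perform the first step that applies:
>
> 1. **Abort** if $a>64(d+L)$ or $b>16L$.
> 2. **Direct round.** Suppose $T_\rho$ has a shortcut $\pi$ such that the sets meeting $J(\pi)$ have total weight at least $W/16$. Query $J(\pi)$, and multiply the weights of those sets by $1-\gamma$.
> 3. **Probing round.** Probe $T_\rho$, obtaining a shortcut $\pi$. Double the weight of every set meeting $J(\pi)$.
>
> Output the constant value of $f_\rho$.

Any output is correct. Whether or not $\mathcal G$ is a guard, the number of queries is at most
$$\big(64(d+L)+1\big)\log_\ell s+(16L+1)\,\ell\ln s\ \le\ 64\,d\log_\ell s+50\,\ell L^2.\tag{1}$$
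It remains to determine when the algorithm can abort.

**Lemma 6.3** (A good predictor prevents aborting). Consider the start of any iteration. Suppose that some random member $\mathbf G$ of $\mathcal G$ has $\mathbb E|\mathbf G|\le d$ and, for each past probing round, meets that round's set $J(\pi)$ with probability at least $1/4$. Then $a\le64(d+L)$ and $b\le16L$.

*Proof.* We bound $W$ from both sides.

*Upper bound.* Initially $W\le s$. A direct round multiplies $W$ by at most $1-\gamma/16\le2^{-\gamma/16}$. In a probing round, no shortcut passed the test in Step 2, so the doubled sets had weight less than $W/16$. Such a round multiplies $W$ by at most $17/16\le2^{1/8}$. Therefore
$$\log W\le L-\frac{a\gamma}{16}+\frac b8.$$

*Lower bound.* The sets queried in different direct rounds are disjoint. So the weight of a set $G$ is multiplied by $1-\gamma$ at most $|G|$ times. Since $\gamma\le1/2$, we have $\log(1-\gamma)\ge-2\gamma$. In expectation, the weight of $\mathbf G$ has been doubled at least $b/4$ times. Therefore
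$$\log W\ge\mathbb E\log w(\mathbf G)\ge\frac b4-2\gamma d\ge\frac b4-L.$$

Together these give $a\gamma/16+b/8\le2L$. Hence $b\le16L$ and $a\le32L/\gamma=64(d+L)$. ∎

*Proof of Theorem 6.2.* Consider the start of an iteration, so that $f_\rho$ is nonconstant. Apply Definition 6.1 to the chain consisting of the restrictions at the ends of the past probing rounds, followed by $\rho$. Each probing round's set $J(\pi)$ is a fixing set for the restriction at the end of that round. So Lemma 6.3 applies, and the algorithm does not abort. It therefore computes $f$ within the query bound (1). ∎

### 6.2 Warmup: guards for monotone functions

For two of our three guards, it suffices to consider one input at a time.

**Lemma 6.4** (Approximate certificates give a guard). Let $|\mathcal G|\le s$. Suppose that every input $x$ has a random member $\mathbf G_x$ of $\mathcal G$, with $\mathbb E|\mathbf G_x|\le d$, that meets each sensitive block of $x$ with probability at least $1/2$. Then $\mathcal G$ is a $d$-guard.

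*Proof.* Given a chain, choose $x^0,x^1$ consistent with $\rho_r$ such that $f(x^0)=0$ and $f(x^1)=1$. Let $\mathbf G=\mathbf G_{x^{\mathbf c}}$ for a uniform bit $\mathbf c$.

Suppose that an assignment to $J$ makes $f_{\rho_i}$ identically $1-c$. Overwriting $x^c$ with this assignment changes the value of $f$, so $J$ contains a sensitive block of $x^c$. Thus $\mathbf G$ meets $J$ with probability at least $\frac12\cdot\frac12$. ∎

*Proof of Theorem 2(c).* Let $\mathcal G$ consist of the sets of ones of the minimal 1-inputs and the sets of zeros of the maximal 0-inputs.

Every 1-coordinate of a minimal 1-input is sensitive. So there are at most $k$ of them, and they are exactly the variables set to 1 on that input's path. In particular, distinct minimal 1-inputs reach distinct 1-leaves. The symmetric statements hold for maximal 0-inputs. Hence $|\mathcal G|\le s$, and each member has size at most $k$.

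By monotonicity, every input has a certificate whose set of variables belongs to $\mathcal G$. A certificate meets every sensitive block, so $\mathcal G$ is a $k$-guard by Lemma 6.4. Apply Theorem 6.2 and Fact 4.2 with $m=k$. ∎

### 6.3 Guards from degree: Proof of Theorem 3

From now on, $\mathcal P$ is the family of variable sets of the root-to-leaf paths of $T$.

**Lemma 6.5.** For every field $\mathbb F$, the family $\mathcal P$ is a $(\deg_{\mathbb F}(f)+L)$-guard.

*Proof.* Given a chain, let $\rho_0$ be the empty restriction. Choose a maximal monomial $M_r$ of $f_{\rho_r}$. By Fact 4.1(1), it extends to a sequence
$$M_r\subseteq M_{r-1}\subseteq\dots\subseteq M_0,$$
where $M_i$ is a maximal monomial of $f_{\rho_i}$. By Fact 4.1(2), $M_0$ meets every fixing set of every $f_{\rho_i}$. It remains to find a short path containing $M_0$.

Let $\alpha$ be any assignment to all variables outside $M_0$. By Fact 4.1(2), $M_0$ is a monomial of $f_\alpha$. The function $f_\alpha$ is the sum of the restricted indicators of the 1-leaves consistent with $\alpha$. Hence some path consistent with $\alpha$ queries all of $M_0$.

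Now choose $\alpha$ uniformly at random. A path with variable set $P$ is consistent with $\alpha$ with probability $2^{-|P\setminus M_0|}$. There are $s$ paths, so some $P\supseteq M_0$ has $2^{-|P\setminus M_0|}\ge1/s$. Then $|P|\le\deg_{\mathbb F}(f)+L$, and we take $\mathbf G=P$. ∎

*Proof of Theorem 3.* Since $64L\log_\ell s\le32\ell L^2$, Theorem 6.2 and Lemma 6.5 give, for every integer $\ell\ge2$,
$$\mathrm{Depth}(f)\le64\deg_{\mathbb F}(f)\log_\ell s+82\,\ell L^2.\tag{2}$$
This inequality needs no assumption on the degree. The theorem follows from Fact 4.2 with $m=\deg_{\mathbb F}(f)$. ∎

### 6.4 Guards from sensitivity: Proof of Theorem 1

Let $q\ge1$ be an integer, to be thought of as a guess for $k$. Set
$$\delta=\frac1{4q},\qquad \tau_q=\log_{q+1}s,\qquad d_q=\lceil4q\log_{4q}s\rceil,\qquad \ell_q=\lceil\sqrt{q+1}\,\rceil.$$
Let $\boldsymbol\nu\sim\mu_\delta$. Call $x$ *$q$-stable* if $\Pr[f(x\oplus\boldsymbol\nu)\ne f(x)]\le1/4$. Let $\mathbf P_x\in\mathcal P$ be the set of variables that $T$ queries on $x\oplus\boldsymbol\nu$.

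The next lemma is a form of the noise stability bound of [GNSTW16].

**Lemma 6.6** (Low sensitivity implies stability). For every $x$,
$$\Pr[f(x\oplus\boldsymbol\nu)\ne f(x)]\le\int_0^\delta\mathop{\mathbb E}_{\mathbf z\sim\mu_p}\big[\mathrm{Sens}(f,x\oplus\mathbf z)\big]\,dp.$$
In particular, if $q\ge k$, then every input is $q$-stable.

*Proof.* Let $g(z)$ indicate that $f(x\oplus z)\ne f(x)$, and let $\phi(p)=\mathbb E_{\mu_p}[g]$. Then $\phi(0)=0$. Differentiating one coordinate at a time gives
$$\phi'(p)=\sum_i\mathbb E\big[g(\mathbf z^{i\to1})-g(\mathbf z^{i\to0})\big],$$
where $z^{i\to c}$ is $z$ with bit $i$ set to $c$. The $i$th difference is at most 1, and it vanishes unless $i$ is sensitive at $x\oplus\mathbf z$. Integrate from $0$ to $\delta$. ∎

**Lemma 6.7** (Noisy paths are short approximate certificates).

1. For every $x$, we have $\mathbb E|\mathbf P_x|\le d_q$.
2. If $x$ and $y$ are $q$-stable and $f(x)\ne f(y)$, then $\mathbf P_x$ meets $\Delta(x,y)$ with probability at least $1/2$.

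*Proof.* For the first part, recall that no path repeats a variable. Conditioned on reaching any node, the next step of $x\oplus\boldsymbol\nu$ therefore has entropy $H(\delta)$, where $H$ is the binary entropy function. By the chain rule, the leaf reached has entropy $H(\delta)\,\mathbb E|\mathbf P_x|$. This is at most $\log s$, and $H(\delta)\ge\delta\log(1/\delta)$. Hence $\mathbb E|\mathbf P_x|\le4q\log_{4q}s$.

For the second part, apply the same noise to both inputs. With probability at least $1/2$, neither value changes, and then $x\oplus\boldsymbol\nu$ and $y\oplus\boldsymbol\nu$ reach different leaves. The variable at which their paths part ways belongs to both $\mathbf P_x$ and $\Delta(x,y)$. ∎

Let $\mathcal A_q$ denote Evaluate$(T,\mathcal P,d_q,\ell_q)$. Since $q\tau_q\ge1$, we have $d_q\le5q\tau_q$. We also have $\log_{\ell_q}s\le2\tau_q$ and
$$\ell_qL^2\le4\,\ell_q\log^2(q+1)\,\tau_q^2=O(q\tau_q^2).\tag{3}$$
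By (1), every run of $\mathcal A_q$ makes $O(q\tau_q^2)$ queries.

*Proof of Theorem 1.* The lower bound holds because every tree for $f$ queries all sensitive coordinates of its input. If $q\ge k$, then Lemmas 6.4, 6.6 and 6.7 show that $\mathcal P$ is a $d_q$-guard, so $\mathcal A_q$ never aborts. Taking $q=k$ gives depth $O(k\tau^2)$. ∎

*Proof of Theorem 2(a).* Take $q=k$. The set $\mathbf P_x$ meets each sensitive block of $x$ with probability at least $1/2$. So $x$ has at most $2d_k$ disjoint sensitive blocks.

For the randomized bound, run $T$ on $x\oplus\boldsymbol\nu$, and stop with an arbitrary answer if it needs more than $12d_k$ queries. By Lemma 6.6 and Markov's inequality, the error is at most $1/4+1/12=1/3$. ∎

*Proof of Corollary 1.1.* Let $D=\mathrm{Depth}(f)$. Since $\tau\le c\log D$, Theorem 1 gives $k=\Omega(D/(c\log D)^2)$, which exceeds $\sqrt D$ for large $D$. Then $\tau\le2c$, and a second application gives $k=\Omega(D/c^2)$.

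For degree, take $\ell=\lceil\sqrt D\rceil$ in (2). This gives $D\le128c\deg_{\mathbb F}(f)+O(c^2\sqrt D\log^2D)$, and the last term is at most $D/2$ for large $D$. ∎

## 7 Efficient distillation

### 7.1 Two subroutines

**Fact 7.1.** The real degree of a function can be computed in polynomial time from a decision tree for it.

*Proof.* For uniform $\mathbf x$ and independent $\mathbf z\sim\mu_p$, the Fourier expansion of $f$ gives
$$\mathbb E[f(\mathbf x)f(\mathbf x\oplus\mathbf z)]=\sum_S\hat f(S)^2(1-2p)^{|S|}.$$
This polynomial in $p$ has degree exactly $\deg(f)$. The left side is a sum over ordered pairs of 1-leaves. Each term is a product of one factor per variable, and each factor is $1$, $1/2$, $p/2$, or $(1-p)/2$. We can therefore expand the polynomial exactly. ∎

**Lemma 7.2** (From an unstable input to a sensitive one). In polynomial time, given $T$, $q\le s$, and a list of inputs that are not all $q$-stable, one can find an input of sensitivity greater than $q$.

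*Proof.* For an input $y$ on the list, draw $\mathbf p$ uniformly from $[0,\delta]$, draw $\mathbf z\sim\mu_{\mathbf p}$, and let $\mathbf x=y\oplus\mathbf z$. For a subcube $Q$, define
$$\Phi_y(Q)=\mathbb E\big[(\mathrm{Sens}(f,\mathbf x)-q)\cdot\mathbf 1[\mathbf x\in Q]\big].$$

We can compute $\Phi_y(Q)$ exactly in polynomial time. Indeed, $\mathrm{Sens}(f,x)$ is a sum, over coordinates $i$ and ordered pairs of oppositely labeled leaves, of the indicator that $x$ reaches the first leaf and $x^{\oplus i}$ reaches the second. Each of these events is empty or a subcube. The probability of a subcube has the form $\delta^{-1}\int_0^\delta p^u(1-p)^v\,dp$ with $u+v<s$.

If $y$ is not $q$-stable, then Lemma 6.6 shows that $\Phi_y$ is positive on the whole cube. Choose any $y$ on the list for which it is positive. Since $\Phi_y$ is additive over disjoint subcubes, we can fix the variables one at a time while keeping it positive. The final point has sensitivity greater than $q$. ∎

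### 7.2 Proof of Theorem 4

For $q\le2s$, the algorithm $\mathcal A_q$ runs in polynomial time. It has polynomially many rounds, each examines at most $s$ shortcuts, and its weights are rationals of polynomial bit length.

*Proof of Theorem 4(a).* Run $\mathcal A_q$ for $q=1,2,4,\dots$ until some run does not abort. This happens by the first $q\ge k$, and the output is then correct. The total number of queries is
$$\sum_{j:\,2^j<2k}O\!\left(\frac{2^j\log^2s}{(j+1)^2}\right)=O(k\tau^2).\qquad∎$$

*Proof of Theorem 4(b).* Start with any input $x$ of positive sensitivity, found by walking from a 0-input to a 1-input. Let $q=\mathrm{Sens}(f,x)$.

Simulate $\mathcal A_q$, answering each query so as to maximize the real degree of the restricted function. Fact 7.1 makes this efficient. The identity $g=(1-x_i)g_{x_i=0}+x_ig_{x_i=1}$ shows that each answer lowers the degree by at most one. There are two cases.

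**The run aborts.** We find an input of sensitivity greater than $q$. The final restriction $\rho$ leaves $f$ nonconstant, so we can read off from $T_\rho$ inputs $x^0,x^1$ that are consistent with $\rho$ and have values 0 and 1.

For the $i$th probing round, let $\pi_i$ be its shortcut, and write its leaf label as $1-c_i$. Let $y^i$ be $x^{c_i}$ with the variables of $J(\pi_i)$ overwritten by their values on $\pi_i$. Then $f(y^i)\ne f(x^{c_i})$ and $\Delta(x^{c_i},y^i)\subseteq J(\pi_i)$.

Suppose that $x^0$, $x^1$ and all the $y^i$ were $q$-stable. By Lemma 6.7, the set $\mathbf P_{x^{\mathbf c}}$ for a uniform bit $\mathbf c$ would satisfy the hypothesis of Lemma 6.3. The run would then not have aborted. So one of these inputs is not $q$-stable, and Lemma 7.2 finds an input of sensitivity greater than $q$. Replace $x$ by that input and repeat. This can happen at most $s$ times.

**The run finishes.** Output $x$. The degree has fallen to zero, so the run made at least $\deg(f)$ queries. Hence $\deg(f)=O(q\tau_q^2)$. Applying (2) with $\ell=\ell_q$, and then (3), gives
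$$\mathrm{Depth}(f)\le128\,\tau_q\deg(f)+O(q\tau_q^2)=O(q\tau_q^3),$$
where we used $\tau_q\ge1$. ∎

## 8 Matching examples

We prove the optimality claims in Theorems 2 and 3. Each example combines $t$ functions on disjoint variables, so stacking their trees multiplies the sizes. The side conditions of the two theorems hold once $k$, or $d$, is large in terms of $t$.

**Degree and monotone depth.** For $t\le k$, take the AND of $t$ ORs of $k$ variables. It has a tree of size at most $(k+1)^t$, so $\tau\le t$. Its 1-inputs have sensitivity at most $t$, and the largest sensitivity of a 0-input is $k$. Its polynomial is a product of $t$ polynomials of full degree, so its degree and depth are both $kt$.

This matches Theorem 2(b) and 2(c). The function also has certificate complexity $k$. So any argument that forces a long path through one input's certificate complexity can lose a factor of $\tau$.

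**Block sensitivity and randomized query complexity.** We use Rubinstein's function [Rub95]. Let $k$ be even and $t\le k$. Let $g$ accept exactly the indicator strings of the edges of a perfect matching on $k$ vertices. This is the function IsEdge of [KST23] for that graph. Reading the variables in order, and rejecting as soon as no accepted string remains possible, gives a tree of size at most $k^2/2+1$. The OR of $t$ copies of $g$ therefore has $\tau\le2t$.

Distinct 1-inputs of $g$ are at distance 4, so each 0-input of $g$ has sensitivity at most 1. The OR thus has sensitivity at most $t$ on its 0-inputs, and its sensitivity is exactly $k$. The all-zero input has $kt/2$ disjoint sensitive blocks. Since $\mathrm R\ge\mathrm{bs}/3$, this matches Theorem 2(a).

**Degree over $\mathbb F_2$.** The XOR of $t$ ANDs of $d$ variables has degree $d$ over $\mathbb F_2$ and a tree of size at most $(d+1)^t$. All $dt$ coordinates are sensitive at the all-ones input, so its depth is $dt$. This matches Theorem 3.
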